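# CONE-CONVEX DESCRIPTIONS OF FEASIBLE SETS IN CONIC PROGRAMMING WITH A CHARACTERIZATION OF SYMMETRIC CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The feasible set of a conic constraint $g(y)\in\Theta$ is convex when $g$ is $\Theta$-convex. We ask whether, conversely, a convex feasible set can be described by some $\Theta$-convex mapping. We answer this for compact strongly convex sets given by nondegenerate $\mathcal C^2$ constraints, over every closed, convex, pointed, and solid cone $\Theta\subset\mathbb R^l$. All such sets have a $\Theta$-convex $\mathcal C^2$ description satisfying Slater's condition if and only if $\Theta$ is symmetric. For symmetric cones the new description is nondegenerate and has the same Lagrange multipliers. For every other cone we construct a $\mathcal C^\infty$ counterexample in $\mathbb R^{2l}$. Strong convexity cannot be weakened to convexity, even for the quadrant. As an application, compact strongly convex sets defined by nondegenerate polynomial matrix inequalities are projections of spectrahedra.

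**Key words.** conic programming, cone-convexity, nondegeneracy, strongly convex sets, symmetric cones, Jordan algebras, semidefinite representation.

**AMS subject classifications.** 90C30, 90C25, 49J52, 17C20

## 1. Introduction.

The question studied here concerns the conic program

$$\text{minimize }\ \varphi(y)\quad\text{subject to}\quad y\in\Gamma:=g^{-1}(\Theta),\tag{1.1}$$

where $g\colon\mathbb R^m\to\mathbb R^l$ is of class $\mathcal C^2$ and $\Theta\subset\mathbb R^l$ is a *proper* cone, i.e., closed, convex, pointed, and with nonempty interior. Both requirements are in force throughout. A *description* of $\Gamma$ is any $\mathcal C^2$ mapping $\tilde g\colon\mathbb R^m\to\mathbb R^l$ with $\tilde g^{-1}(\Theta)=\Gamma$. It satisfies *Slater's condition* if it takes a value in $\operatorname{int}\Theta$.

Mordukhovich, Outrata, and Ramírez [14, Section 3] calculated the graphical derivative of the normal cone mapping $N_\Gamma$ for convex $\Gamma$ under nondegeneracy. They secured the convexity of $\Gamma$ by requiring $g$ to be *$\Theta$-convex*:

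$$-\nabla^2g(y)(h,h)\in\Theta\quad\text{for all }y,h\in\mathbb R^m.\tag{1.2}$$

Convexity of $\Gamma$ is a property of the set, whereas (1.2) is a property of one description. Derivative formulas of this kind were later obtained without convexity [7, 15], but that leaves open how the two properties are related. *If $\Gamma$ is convex and $g$ is nondegenerate, does $\Gamma$ have a $\Theta$-convex description that still satisfies a constraint qualification?*

Some curvature is needed, as Example 6.2 shows for $\Theta=\mathbb R^2_+$. We therefore use the following hypotheses.

- **(H1)** $\Gamma$ is nonempty, compact, and *strongly convex* [20]: for some $\sigma>0$,
$$\tfrac12(y+y')+\sigma\|y-y'\|^2\,\mathbb B\subset\Gamma\quad\text{for all }y,y'\in\Gamma .$$
- **(H2)** Every $y\in\Gamma$ is *nondegenerate*: $\nabla g(y)\mathbb R^m+\operatorname{lin}T_\Theta(g(y))=\mathbb R^l$.

Our main result, Theorem 6.1, states that *(H1) and (H2) guarantee a $\Theta$-convex description satisfying Slater's condition exactly when $\Theta$ is symmetric*, i.e., homogeneous and self-dual for some inner product. The answer is thus positive for orthants, Lorentz cones, semidefinite cones, and their products. It is negative for all other proper cones, including nonsimplicial polyhedral cones, the exponential cone, and nonsymmetric homogeneous cones. No smoothness or reducibility of $\Theta$ is assumed.

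For scalar constraints the question is related to the classical concavifiability problem [9] and to Lasserre's work on convex sets with nonconvex descriptions [12]. The closest earlier result is due to Helton and Nie [8, Section 4], who constructed concave defining functions for sets bounded by positively curved hypersurfaces. Their construction treats scalar inequalities one at a time, so it does not apply to a matrix constraint at a point of corank two or more. Nie [16] observed that a polynomial matrix inequality can define a convex set without being matrix concave, and his representation theorems assume matrix concavity. To our knowledge, neither the positive result for Lorentz and semidefinite cones nor a converse of any kind has appeared before.

Section 2 collects the tools. Section 3 constructs the new description over a symmetric cone. Section 4 proves an a priori estimate for quadratic vector fields tangent to an arbitrary cone, and Section 5 uses it to build the counterexamples. The characterization and two applications are in Section 6, and Section 7 lists open questions.

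The notation follows [2, 14]. In particular, $\mathbb B$ is the closed unit ball, $T_\Theta$ and $N_\Theta$ are the tangent and normal cones, and $\operatorname{lin}$ is the lineality space. The dual cone, which is the negative of the polar, is denoted by $\Theta^+$. We often regard its elements as linear forms and write $\lambda(x)$ and $\lambda A$.

## 2. Tools of Conic Analysis.

We start with constraint qualifications; see [2, Sections 2.3 and 4.6]. Nondegeneracy at $y$ means that $\nabla g(y)^*$ is injective on $\operatorname{span}N_\Theta(g(y))$. It implies Robinson's condition at $y$, which implies Slater's condition. For a $\Theta$-convex mapping, Slater's condition implies Robinson's at every feasible point. If $\Gamma$ is convex and Robinson's condition holds at $y$, then

$$N_\Gamma(y)=\nabla g(y)^*N_\Theta(g(y)).\tag{2.1}$$

Hypothesis (H1) implies that $\Gamma$ is convex and that

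$$\langle v,y'-y\rangle\le-2\sigma\|v\|\,\|y'-y\|^2\quad\text{for }y,y'\in\Gamma,\ v\in N_\Gamma(y).\tag{2.2}$$

Let $\operatorname{Aut}\Theta$ be the group of linear automorphisms of $\Theta$, and let $\mathfrak g$ be its Lie algebra. A pair $(x,\lambda)\in\Theta\times\Theta^+$ is *complementary* if $\lambda(x)=0$. By [19],

$$A\in\mathfrak g\iff\lambda(Ax)=0\ \text{ for all complementary pairs }(x,\lambda).\tag{2.3}$$

The function $F(x):=\log\int_{\Theta^+}e^{-\lambda(x)}d\lambda$ is smooth on $\operatorname{int}\Theta$ and has a positive definite Hessian there. It satisfies $F(\gamma x)=F(x)-\log|\det\gamma|$ for $\gamma\in\operatorname{Aut}\Theta$; see [6, Chapter I]. Hence

$$\nabla F(x)Ax=-\operatorname{tr}A\quad\text{for }A\in\mathfrak g,\ x\in\operatorname{int}\Theta.\tag{2.4}$$

A *Jordan algebra* is a commutative algebra whose multiplication operators $L(x)w:=x\circ w$ satisfy $[L(x),L(x^2)]=0$. We need the following facts in finite dimensions [13, 18]. A Jordan algebra without nonzero idempotents consists of nilpotent elements. For an idempotent $u$, the algebra is the direct sum of the eigenspaces $E_1,E_{1/2},E_0$ of $L(u)$; this is the *Peirce decomposition*. The spaces $E_1$ and $E_0$ are subalgebras, and

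$$E_1\circ E_0=\{0\},\qquad (E_1+E_0)\circ E_{1/2}\subset E_{1/2},\qquad E_{1/2}\circ E_{1/2}\subset E_1+E_0 .$$

On each of $E_1$ and $E_0$, the mapping $a\mapsto2L(a)|_{E_{1/2}}$ preserves squares.

A unital Jordan algebra is *Euclidean* if a sum of squares of nonzero elements never vanishes. The symmetric cones are precisely the cones of squares of Euclidean Jordan algebras. On such an algebra we use the trace inner product and put $P(x):=2L(x)^2-L(x^2)$. Its cone of squares $\Theta$ has the following standard properties [6].

- **(E1)** $\Theta$ is self-dual, $L(x)$ is self-adjoint, and $P(x)\Theta\subset\Theta$. The primitive idempotents $c$ form a compact set of unit vectors generating $\Theta$, and $P(c)x=\langle c,x\rangle c$.
- **(E2)** $\mathfrak g$ is spanned by the operators $L(x)$ and their commutators.
- **(E3)** Two elements of $\Theta$ are orthogonal if and only if their product is zero. For $x\in\Theta$ we have $\operatorname{span}N_\Theta(x)=\ker L(x)$ and $\operatorname{lin}T_\Theta(x)=\operatorname{range}L(x)$.
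- **(E4)** If $w=s^{-1}$, then $P(w)=P(s)^{-1}\in\operatorname{Aut}\Theta$ and $P(d+ts)w=P(d)w+2td+t^2s$. Along a $\mathcal C^2$ curve of invertible elements, $w'=-P(w)s'$ and $w''=P(w)\big(2P(s')w-s''\big)$.

Finally, put $\vartheta(t):=t^2e^{-1/t}$ for $t>0$ and $\vartheta(t):=0$ for $t\le0$. This function is convex, of class $\mathcal C^\infty$, and superlinear at $+\infty$, with $\vartheta'>0$ on $(0,\infty)$.

## 3. Cone-Convex Descriptions over Symmetric Cones.

In this section $\Theta$ is the cone of squares of a Euclidean Jordan algebra with unit $e$, and (H1) and (H2) hold. The Peirce spaces of an idempotent $c$ are denoted by $E_i(c)$. The first lemma converts strong convexity into an inequality for $\nabla^2g$ that is valid also at nonsmooth boundary points.

**LEMMA 3.1 (curvature inequality).** *Let $y\in\Gamma$, let $x:=g(y)$, and let $c$ be a primitive idempotent orthogonal to $x$. If $h\ne0$ and $b\in E_{1/2}(c)$ satisfy $\nabla g(y)h+2x\circ b\in E_0(c)$, then*

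$$\langle c,\nabla^2g(y)(h,h)\rangle<2\langle b,x\circ b\rangle .$$

*Proof.* Define $G(y',a):=\exp(2L(a))g(y')$ and $\chi:=\langle c,G\rangle$. Then $G^{-1}(\Theta)=\Gamma\times\mathbb R^l$. By (H2) and (E3), $G$ is a submersion at $(y,0)$. Near this point $\mathcal M:=G^{-1}(E_0(c))$ is therefore a $\mathcal C^2$ manifold, and $(h,b)$ is tangent to it.

The point $x$ is a limit of interior points of $\Theta\cap E_0(c)$ relative to $E_0(c)$. Hence there are $(y_k,a_k)\to(y,0)$ in $\mathcal M$ that $G$ maps to such interior points. Choose tangent vectors $(h_k,b_k)\to(h,b)$ at these points, and $\mathcal C^2$ curves $(y_k(t),a_k(t))$ in $\mathcal M$ with these initial data. Then $y_k(t)\in\Gamma$ for small $|t|$.

The function $\chi$ is nonnegative on $\Gamma\times\mathbb R^l$ and zero on $\mathcal M$. Thus $\nabla_a\chi(y_k,a_k)=0$ and $v_k:=-\nabla_y\chi(y_k,a_k)\in N_\Gamma(y_k)$. Differentiating $\chi=0$ twice along the curve and using (2.2), we get

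$$\nabla^2\chi(y_k,a_k)\big((h_k,b_k),(h_k,b_k)\big)=\langle v_k,\ddot y_k(0)\rangle\le-4\sigma\|v_k\|\,\|h_k\|^2 .$$

Here $v_k\to-\nabla g(y)^*c$, which is nonzero by (H2). Passing to the limit gives

$$\big\langle c,\ \nabla^2g(y)(h,h)+4L(b)\nabla g(y)h+4L(b)^2x\big\rangle<0 .$$

This is the claim, because $L(b)c=b/2$ and $\langle b,\nabla g(y)h\rangle=-2\langle b,x\circ b\rangle$. $\square$

Fix $r$ such that $\psi_0(y):=r^2-\|y\|^2$ is positive on $\Gamma$. For $\varepsilon>0$ put $\psi:=\varepsilon\psi_0$ and

$$g_\varepsilon:=\psi e-\psi^2(g+\psi e)^{-1}.\tag{3.1}$$

We consider $g_\varepsilon$ on the open set where $\psi>0$ and $g+\psi e\in\operatorname{int}\Theta$, which contains $\Gamma$. It is the parallel sum [1] of $g$ and $\psi e$. With constant $\psi$, the same transformation serves as a penalty function in [11].

Formula (3.1) keeps the spectral idempotents of $g$ and replaces each eigenvalue $t$ by $\psi t/(t+\psi)$, which has the same sign. Hence $g_\varepsilon^{-1}(\Theta)=\Gamma$.

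**LEMMA 3.2 (strict cone-convexity of the parallel sum).** *For all small $\varepsilon>0$ we have $-\nabla^2g_\varepsilon(y)(h,h)\in\operatorname{int}\Theta$ whenever $y\in\Gamma$ and $h\neq0$.*

*Proof.* Put $s:=g+\psi e$ and $w:=s^{-1}$, and let primes denote derivatives in a unit direction $h$. By (E4),

$$\begin{aligned}P(s)g_\varepsilon''&=\psi''s^2-2(\psi'^2+\psi\psi'')s+4\psi\psi's'+\psi^2s''-2\psi^2P(s')w\\&=\psi''g^2+\psi^2g''-2P(\psi g'-\psi'g)w .\end{aligned}$$

With $x:=g(y)$ and $d:=g'-(\psi_0'/\psi_0)x$, this reads $-g_\varepsilon''=\psi^2P(w)\Phi_\varepsilon$, where

$$\Phi_\varepsilon(y,h):=\frac{2x^2}{\varepsilon\psi_0^2}-g''+2P(d)(x+\varepsilon\psi_0e)^{-1}.$$

We must show that $\langle c,\Phi_\varepsilon(y,h)\rangle>0$ for all primitive idempotents $c$. This quantity is continuous on the compact set of triples $(y,h,c)$, and it is nondecreasing as $\varepsilon\downarrow0$. It therefore suffices to show that its limit is positive, possibly infinite, for each fixed triple.

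If $\langle c,x\rangle>0$, the first term makes the limit infinite. Otherwise $x\in E_0(c)$. Write $d=d_1c+d_{1/2}+d_0$ according to the Peirce decomposition for $c$, and put $t:=\varepsilon\psi_0(y)$. Then $w=t^{-1}c+w_0$ with $w_0\in E_0(c)$, and $2L(w_0)=(2L(x)+tI)^{-1}$ on $E_{1/2}(c)$. The component of $P(d)c$ in $E_1(c)$ is $d_1^2c$, and its component in $E_0(c)$ is that of $d_{1/2}^2$. Consequently,

$$2\langle c,P(d)w\rangle=\frac{2d_1^2}{t}+\big\langle d_{1/2},(2L(x)+tI)^{-1}d_{1/2}\big\rangle .$$

This tends to $+\infty$ unless $d_1=0$ and $d_{1/2}=-2x\circ b$ for some $b\in E_{1/2}(c)$. In that case it tends to $2\langle b,x\circ b\rangle$, and $g'+2x\circ b\in E_0(c)$. Lemma 3.1 then shows that the limit of $\langle c,\Phi_\varepsilon\rangle$ is positive. $\square$

**THEOREM 3.3 (cone-convex description with the same multipliers).** *Let $\Theta$ be symmetric, and let $g$ satisfy (H1) and (H2). Then $\Gamma$ has a $\Theta$-convex description $\tilde g$ such that, for every $y\in\Gamma$,*

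$$N_\Theta(\tilde g(y))=N_\Theta(g(y))\quad\text{and}\quad\nabla\tilde g(y)^*\nu=\nabla g(y)^*\nu\ \text{ for all }\nu\in\operatorname{span}N_\Theta(g(y)).\tag{3.2}$$

*In particular, $\tilde g$ satisfies (H2).*

*Proof.* Fix $\varepsilon$ as in Lemma 3.2. We first check (3.2) for $g_\varepsilon$. The normal cones coincide by the spectral description of (3.1). For $\nu\in\ker L(g(y))$ we have $P(w)\nu=\psi^{-2}\nu$ and $\langle\nu,w\rangle=\langle\nu,e\rangle/\psi$. Hence

$$\langle\nu,g_\varepsilon'\rangle=\big\langle\nu,\ \psi'e-2\psi\psi'w+\psi^2P(w)(g'+\psi'e)\big\rangle=\langle\nu,g'\rangle .$$

It remains to extend $g_\varepsilon$ to $\mathbb R^m$. The conclusion of Lemma 3.2 persists on an open set $U\supset\Gamma$. Take a smooth function $\chi$ with compact support in $U$ that equals $1$ on an open set $U_0\supset\Gamma$.

Since $\Gamma$ is compact and convex, the compact set $K:=\operatorname{supp}\chi\setminus U_0$ is covered by the complements of finitely many balls $y_j+r_j\mathbb B\supset\Gamma$. The function $\theta(y):=\sum_j\vartheta(\|y-y_j\|^2-r_j^2)$ is convex and nonnegative. It vanishes on $\Gamma$ together with its gradient, and its Hessian is positive definite on $K$. For large $M$, the mapping

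$$\tilde g:=\chi g_\varepsilon-M\theta e$$

therefore satisfies (1.2) on $K$. It also satisfies (1.2) on $U_0$ and outside $\operatorname{supp}\chi$. On $\Gamma$ it agrees with $g_\varepsilon$ to first order, which gives (3.2).

The set $\tilde g^{-1}(\Theta)$ is convex and contains $\Gamma$. It meets $U_0$ only in $\Gamma$, because $g_\varepsilon=\tilde g+M\theta e$ there. Being connected, it equals $\Gamma$. $\square$

## 4. Quadratic Fields Tangent to a Cone.

Now let $\Theta$ be any proper cone. Fix $e\in\operatorname{int}\Theta$ and $\mu\in\operatorname{int}\Theta^+$ with $\mu(e)=1$. A homogeneous quadratic mapping $T\colon\mathbb R^l\to\mathbb R^l$ is identified with its symmetric bilinear form, so that $T(x)=T(x,x)$. We call $T$ *tangent* if $\lambda(T(x))=0$ for all complementary pairs. Such fields measure the second-order freedom in choosing a description.

Let $\mathcal Q(\Theta)$ be the convex cone of tangent fields with all values in $\Theta$, and define

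$$E_0:=\{c\in\mathbb R^l\mid q(c)=0\ \text{ for all }q\in\mathcal Q(\Theta)\}.$$

For $q\in\mathcal Q(\Theta)$ and $\lambda\in\Theta^+$ the form $\lambda q$ is positive semidefinite. The Cauchy–Schwarz inequality and (2.3) give

$$q(\cdot,w)\in\mathfrak g\ \text{ for all }w,\qquad q(c)=0\ \Longrightarrow\ q(c,\cdot)=0 .$$

Thus the zeros of $q$ form a subspace $\ker q$, and $\ker(q+q')=\ker q\cap\ker q'$. It follows that $E_0=\ker q$ for some $q\in\mathcal Q(\Theta)$. Conjugation by automorphisms preserves $\mathcal Q(\Theta)$, so $E_0$ *is invariant under $\operatorname{Aut}\Theta$ and under $\mathfrak g$.*

The next two lemmas belong to the theory of tube domains and regular cones developed in [4, 5, 10, 17]. Fields in $\mathcal Q(\Theta)$ also occur in the study of affine diffusions [3]. We include proofs of the versions needed here.

**LEMMA 4.1 (Jordan structure).** *For $q\in\mathcal Q(\Theta)$, the product $x\circ w:=q(x,w)$ makes $\mathbb R^l$ a Jordan algebra. The operator $L(x)$ is diagonalizable over $\mathbb R$ for $x\in\operatorname{int}\Theta$, and hence has real spectrum for $x\in\Theta$. Every $\gamma\in\operatorname{Aut}\Theta$ preserving the form $w\mapsto\operatorname{tr}L(w)$ is an algebra automorphism.*

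*Proof.* Let $\mathcal P$ be the space of quadratic mappings $p$ with $p(\cdot,w)\in\mathfrak g$ for all $w$, and put $\tau_p(w):=\operatorname{tr}p(\cdot,w)$. By (2.4), $\nabla F(x)p(x,w)=-\tau_p(w)$. Differentiating in $x$, and then setting $w=x$, gives

$$\nabla^2F(x)\big(p(x,w),v\big)=-\nabla F(x)p(v,w),\qquad\nabla^2F(x)\big(p(x),v\big)=\tau_p(v).$$

By the first identity, $L(x)$ is self-adjoint for the inner product $\nabla^2F(x)$. By the second, $\tau_q(p(x))=\tau_p(q(x))$, and $p$ is determined by $\tau_p$. The latter fact, applied to $\gamma^{-1}q(\gamma\,\cdot)$, proves the assertion about $\gamma$.

Fix $w$ and put $p(x):=2x\circ(x\circ w)-x^2\circ w$. Then $p(\cdot,v)=L(v\circ w)+[L(v),L(w)]$, so $p\in\mathcal P$. The cubic mapping $C(x):=x\circ p(x)-p(x,x^2)$ has the derivative

$$\nabla C(x)=L(p(x))-p(\cdot,x^2)+2[L(x),p(\cdot,x)],$$

which lies in $\mathfrak g$ and has trace zero. By polarization, each quadratic mapping $x\mapsto\nabla C(x)v$ lies in $\mathcal P$ and has zero trace form. Hence $C=0$ for every $w$. With $L_k:=L(x^k)$ and $x^3:=x\circ x^2$, this means

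$$L_3=2L_1L_2+L_2L_1-2L_1^3 .$$

Applying both sides to $x$ yields $x^2\circ x^2=x\circ x^3$, whose derivative is $4L_2L_1=L_3+L_1L_2+2L_1^3$. Eliminating $L_3$ gives $L_2L_1=L_1L_2$. $\square$

From now on the product comes from a fixed $q\in\mathcal Q(\Theta)$ with $\ker q=E_0$.

**LEMMA 4.2 (decomposition of the cone).** *There is an idempotent $u$, possibly zero, whose Peirce decomposition is $\mathbb R^l=E_1\oplus V\oplus E_0$, with $V:=E_{1/2}$ and $E_0$ as defined above. Let $\pi_1,\pi_0$ be the projections onto $E_1,E_0$, and put $\rho(a):=2L(a)|_V$ for $a\in E_1$. The following assertions hold.*

(i) *$\Theta_i:=\Theta\cap E_i=\pi_i\Theta$ is a proper cone in $E_i$ for $i=0,1$. The algebra $E_1$ is Euclidean with cone of squares $\Theta_1$.*

(ii) *For $b,b'\in V$ the product $H(b,b'):=b\circ b'$ lies in $E_0$, and $H(\rho(a)b,b')=H(b,\rho(a)b')$. Moreover, $H(b,b)\in\Theta_0\setminus\{0\}$ for $b\ne0$.*

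(iii) *For $\beta\in V$ the automorphism $n_\beta:=\exp(2L(\beta))$ of $\Theta$ acts on $E_1\oplus V\oplus E_0$ by*

$$n_\beta(a+b+c)=a+\big(b+\rho(a)\beta\big)+\big(c+2H(\beta,b)+H(\beta,\rho(a)\beta)\big),$$

*and $\Theta=\{n_\beta(a+c)\mid a\in\Theta_1,\ c\in\Theta_0,\ \beta\in V\}$.*

*In particular, $E_0\ne\{0\}$ if $\Theta$ is not symmetric.*

*Proof.* Choose an idempotent $u$ for which $Z:=\ker L(u)$ has least dimension. Then $Z$ contains no nonzero idempotent $u'$, since $u+u'$ would give a smaller kernel. So the elements of $Z$ are nilpotent.

The Peirce projections onto $Z$ and $E_1$ are the limits of $\exp(-tL(u))$ and $\exp(t(L(u)-I))$ as $t\to\infty$, so they map $\Theta$ into itself. Hence $\Theta\cap Z$ and $\Theta\cap E_1$ are proper cones in these spaces, and $q|_Z\in\mathcal Q(\Theta\cap Z)$. For $c$ in the relative interior of $\Theta\cap Z$, the operator $L(c)|_Z$ is diagonalizable by Lemma 4.1, and $L(c)^kc=0$ for some $k$. Thus $c^2=0$. It follows that $Z\subset\ker q$, and the opposite inclusion is clear. So $Z=E_0$.

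The algebra $E_1$ has the unit $u$. It is Euclidean because $\Theta$ is pointed and $E_1\cap\ker q=\{0\}$. Its squares lie in $\Theta_1$. Conversely, let $a\in\Theta_1$ have an eigenvalue $\alpha$ with spectral idempotent $p$. Then $\alpha p=\lim_{t\to\infty}\exp(t(L(p)-I))a\in\Theta$, so $\alpha\ge0$. This proves (i).

Any $A\in\mathfrak g$ with $A^2=0$ is zero, because $x+tAx\in\Theta$ for all $x\in\Theta$ and $t\in\mathbb R$. For $b\in V$, the operator $\pi_1L(b)$ is the component of $L(b)$ in an eigenspace of $\operatorname{ad}L(u)$, so it lies in $\mathfrak g$. Its square is zero, and therefore $V\circ V\subset E_0$. Next, $[L(b),L(b')]$ maps $E_1$ into $E_0$ and vanishes on $V+E_0$, so it is zero as well. Evaluating it at $a$ gives the symmetry in (ii). The last assertion of (ii) follows from $V\cap\ker q=\{0\}$.

We give $V$ the inner product $\mu H$. The operators $\rho(a)$ are then self-adjoint, and positive semidefinite for $a\in\Theta_1$.

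The formula for $n_\beta$ is the terminating exponential series. Let $x=a+b+c\in\Theta$ and $t>0$, and put $\beta_t:=(\rho(a)+tI)^{-1}b$. Then

$$c-H(\beta_t,b)=\pi_0n_{-\beta_t}(x+tu)\in\Theta .$$

So $\mu H(\beta_t,b)$ stays bounded as $t\downarrow0$, which forces $b=\rho(a)\beta$ for some $\beta$. Hence $n_{-\beta}x\in\Theta_1+\Theta_0$, proving (iii). Finally, $E_0=\{0\}$ implies $V=\{0\}$ by (ii), and then $\Theta=\Theta_1$ is symmetric. $\square$

By definition, a tangent field with all its values in $\Theta$ vanishes on $E_0$. The crucial point is that conditions along $E_0$ alone already force this.

**LEMMA 4.3 (rigidity on $E_0$).** *Let $T$ be a tangent field with $T(c)\in\Theta$ and $T(\cdot,c)\in\mathfrak g$ for all $c\in E_0$. Then $T$ vanishes on $E_0$.*

*Proof.* Put $M(c):=T(\cdot,c)$ and $c\bullet c':=T(c,c')$ for $c,c'\in E_0$. By the invariance of $E_0$ this product takes values in $E_0$, and $T|_{E_0}\in\mathcal Q(\Theta_0)$. By Lemma 4.1, $M(c)|_{E_0}$ has real spectrum for $c\in\Theta_0$. We also put $\mathcal A:=\rho(E_1)$. This space of self-adjoint operators contains $I$ and is closed under squaring, hence under inversion and under $(U,\Sigma)\mapsto U\Sigma U$.

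*Step 1: normalization.* We modify $T$ without changing the hypotheses or the product $\bullet$.

Conjugation by $\exp(tL(u))$ acts diagonalizably on quadratic mappings. It preserves the linear space of tangent fields with $T(\cdot,E_0)\subset\mathfrak g$. Replace $T$ by its invariant component, which maps $E_i\times E_j$ into $E_{i+j}$, and to zero if $i+j>1$. Then

$$T(a+b+c)=S(b)+2M(c)(a+b)+c\bullet c,\tag{4.1}$$

where $S\colon V\to E_1$ is quadratic and $M(c)$ preserves the three Peirce spaces.

Suppose that $A(c)\in\mathfrak g$ depends linearly on $c$, preserves the Peirce spaces, and vanishes on $E_0$. Adding $2A(\pi_0x)x$ to $T(x)$ replaces $M$ by $M+A$. By (E2), combinations of $L(a)$ and $[L(a),L(a')]$ with $a,a'\in E_1$ can be used in this way to achieve $M(c)|_{E_1}=0$.

Since $\operatorname{tr}L(w)$ depends only on $\pi_1w$, Lemma 4.1 now shows that $M(c)$ is a derivation of $\circ$. Thus $R(c):=M(c)|_V$ commutes with $\mathcal A$, and

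$$c\bullet H(b,b')=H(R(c)b,b')+H(b,R(c)b').\tag{4.2}$$

Let $\mathfrak k$ be the space of operators $K$ on $V$ that commute with $\mathcal A$ and satisfy $H(Kb,b')+H(b,Kb')=0$. Extended by zero, they lie in $\mathfrak g$ by Lemma 4.2(iii). They are skew-adjoint, so the form $\operatorname{tr}(KK')$ is negative definite on $\mathfrak k$. One more modification therefore gives $\operatorname{tr}(R(c)K)=0$ for all $c\in E_0$ and $K\in\mathfrak k$.

We claim that now *$R(c)$ has real spectrum for $c\in\Theta_0$*. Let $K$ be the real operator that acts as $i\operatorname{Im}\zeta$ on the complex generalized eigenspace of $R(c)$ for each eigenvalue $\zeta$. By (4.2), $H$ maps the generalized eigenspaces for $\zeta$ and $\zeta'$ into that of $M(c)|_{E_0}$ for $\zeta+\zeta'$. The latter is trivial unless $\zeta+\zeta'$ is real. Hence $K\in\mathfrak k$, and $0=\operatorname{tr}(R(c)K)=-\sum(\operatorname{Im}\zeta)^2$, as claimed.

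*Step 2: consequences of tangency.* For $a\in\operatorname{int}\Theta_1$ and $\beta\in V$ put

$$b:=\rho(a)\beta,\qquad c:=H(\beta,b)\in\Theta_0,\qquad\Sigma:=\rho(S(b)),\qquad U:=\rho(a)^{-1}.$$

The pair $(n_\beta a,\lambda_0\pi_0n_{-\beta})$ is complementary for every $\lambda_0\in\Theta_0^+$. By (4.1),

$$0=\pi_0n_{-\beta}T(n_\beta a)=c\bullet c-4H(\beta,R(c)b)+H(\beta,\Sigma\beta).$$

Since $2H(\beta,R(c)b)=c\bullet c$ by (4.2), we obtain

$$H(\beta,\Sigma\beta)=c\bullet c.\tag{4.3}$$

Keep $b$ fixed and put $\phi(W):=H(Wb,b)$ for $W\in\mathcal A$. Then (4.3) says that $\phi(U\Sigma U)=\phi(U)\bullet\phi(U)$ for $U$ in an open subset of $\mathcal A$. Differentiation in $U$ gives

$$\phi(W\Sigma U+U\Sigma W)=2c\bullet\phi(W)\quad\text{for all }W\in\mathcal A.\tag{4.4}$$

The operator $X:=\Sigma U-2R(c)$ has real spectrum, because its two terms commute and have real spectra. Put $b_t:=\exp(tX)b$ and $\phi_t(W):=H(Wb_t,b_t)$. By (4.2),

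$$\dot\phi_t(W)=\phi_t(W\Sigma U+U\Sigma W)-2c\bullet\phi_t(W).$$

By (4.4), the initial value $\phi$ is a stationary point of this linear differential equation. Hence $H(b_t,b_t)$ is constant, and $b_t$ is bounded on $\mathbb R$. As the spectrum of $X$ is real, $Xb=0$; that is,

$$\Sigma\beta=2R(c)b.\tag{4.5}$$

Now keep $a$ fixed and differentiate (4.3) with respect to $\beta$ in a direction $\beta'$. With $b':=\rho(a)\beta'$ we get

$$H(\beta',\Sigma\beta)+H\big(\beta,\rho(S(b,b'))\beta\big)=2c\bullet H(\beta,b').$$

By (4.5) the first term equals $2H(R(c)\beta,b')$. So (4.2) yields

$$H\big(\beta,\rho(S(b,b'))\beta\big)=2H(\beta,R(c)b'),\quad\text{where }b=\rho(a)\beta,\ c=H(\beta,b).\tag{4.6}$$

For fixed $\beta,b'\in V$ both sides are linear in $a$. Hence (4.6) holds for all $a\in E_1$ and $\beta,b'\in V$.

*Step 3: a new element of $\mathfrak g$.* Let $\widehat S$ be the orthogonal projection of $S$ onto $(\ker\rho)^\perp\subset E_1$. Fix $b'\in V$ and define the linear operator

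$$Y(a+b+c):=\widehat S(b,b')+R(c)b'.$$

We verify (2.3) for $Y$. Let $(x,\lambda)$ be complementary, and write $x=n_\beta(a+c')$ with $a\in\Theta_1$ and $c'\in\Theta_0$.

Suppose first that $a\in\operatorname{int}\Theta_1$. The form $\lambda n_\beta\in\Theta^+$ vanishes at $a$ and at $c'$. So it vanishes on $E_1$ and, by (2.3), on $L(V)a=V$. Thus $\lambda=\lambda_0\pi_0n_{-\beta}$ with $\lambda_0\in\Theta_0^+$ and $\lambda_0(c')=0$. By (4.6),

$$\lambda(Yx)=-2\lambda_0H(\beta,R(c')b').$$

Since $T|_{E_0}\in\mathcal Q(\Theta_0)$, we have $\lambda_0(c'\bullet\,\cdot\,)=0$. By (4.2), $R(c')$ is then skew for the positive semidefinite form $\lambda_0H$. On the quotient by the kernel of this form it induces a skew-adjoint operator with real spectrum, which is zero. Hence $\lambda(Yx)=0$.

Suppose next that $a\in\Theta_1$ is arbitrary and $\lambda=\langle p,\pi_1\cdot\rangle$ for a primitive idempotent $p\in E_1$. Then $\lambda(Yx)=\langle p,\widehat S(b,b')\rangle$ with $b=\rho(a)\beta$. This is zero if $\rho(p)=0$. Otherwise choose $\beta'\ne0$ with $\rho(p)\beta'=\beta'$. From $p\circ a=0$ we get $\rho(a)\beta'=0$. So replacing $\beta$ by $\beta+t\beta'$ in (4.6) changes neither $b$ nor $c$. The coefficient of $t^2$, together with (E1), gives

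$$0=H\big(\beta',\rho(p)\rho(\widehat S(b,b'))\rho(p)\beta'\big)=\langle p,\widehat S(b,b')\rangle\,H(\beta',\beta').$$

Again $\lambda(Yx)=0$.

In the general case, the nonnegative quadratic polynomial $\beta\mapsto\lambda(n_\beta u)$ has a minimizer $\bar\beta$. Stationarity means that $\lambda n_{\bar\beta}$ vanishes on $V$. Hence

$$\lambda=\lambda_1\pi_1+\lambda_0\pi_0n_{-\bar\beta}\quad\text{with }\lambda_i\in\Theta_i^+,$$

and both summands vanish at $x$. The first is a nonnegative combination of forms covered by the second case. The second is complementary to $x+tn_{\bar\beta}u$ for all $t>0$, and the first case applies to these points. Letting $t\downarrow0$ gives $\lambda(Yx)=0$. Thus $Y\in\mathfrak g$.

*Step 4: conclusion.* The operator $Y$ maps $E_0$ into $V$, and it leaves $E_0$ invariant because $Y\in\mathfrak g$. Hence $R(c)b'=0$ for all $c$ and $b'$. So $M(c)x=c\bullet\pi_0x$, and the field

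$$x\mapsto M(\pi_0x)x=T(\pi_0x)$$

is tangent and takes values in $\Theta$. It belongs to $\mathcal Q(\Theta)$ and therefore vanishes on $E_0$. $\square$

**THEOREM 4.4 (a priori estimate for tangent fields).** *There is a constant $C$ with the following property. If $T$ is tangent, $\eta\ge0$, and $T(x)+\eta\|x\|^2e\in\Theta$ for all $x\in\mathbb R^l$, then*

$$\|T(c)\|\le C\eta\|c\|^2\quad\text{for all }c\in E_0 .$$

*Proof.* Let $\mathcal Z$ be the compact set of triples $(x,\lambda,c)$ of vectors of norm at most one such that $(x,\lambda)$ is complementary and $c\in E_0$. As $T$ ranges over the tangent fields, the functions

$$f_T(x,\lambda,c):=\lambda(T(x+c))=2\lambda(T(x,c))+\lambda(T(c))$$

form a finite-dimensional space of continuous functions on $\mathcal Z$.

Suppose that $f_T\ge0$. Taking $x=0$ gives $T(c)\in\Theta$. Replacing $c$ by $tc$ with $t\to0$ from both sides gives $T(\cdot,c)\in\mathfrak g$. Hence $f_T=0$ by Lemma 4.3.

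By compactness of the unit sphere of this function space, there is $C'$ with $\max|f_T|\le C'\max(-f_T)$ for all tangent $T$. Under the hypothesis, $\max(-f_T)\le4\eta\|e\|$. Evaluating $f_T$ at $x=0$ gives the estimate. $\square$

## 5. Counterexamples over Nonsymmetric Cones.

In this section $\Theta$ is not symmetric, so $E_0\ne\{0\}$. The idea is as follows. Along the manifold $g^{-1}(0)$, the derivatives of two descriptions differ by a function $\gamma$ with values in $\operatorname{Aut}\Theta$. We arrange that $\Theta$-convexity almost prescribes one component of each partial derivative of $\gamma$, and that these prescriptions are incompatible.

Put $\Lambda:=\{\lambda\in\Theta^+\mid\lambda(e)=1\}$. Call $\bar\lambda\in\Lambda$ a *peak* if there is a vector $v$, necessarily in $\Theta\setminus\{0\}$, such that

$$\bar\lambda(v)=0\quad\text{and}\quad\lambda(v)\ge\|\lambda-\bar\lambda\|^2\ \text{ for all }\lambda\in\Lambda.\tag{5.1}$$

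**LEMMA 5.1 (choice of a twisting operator).** *There are linearly independent peaks $\lambda_1,\dots,\lambda_l$ and an operator $B$ such that $\lambda_iB=\alpha_i\lambda_i$ with $\alpha_i\in\{0,1\}$, and $B|_{E_0}\notin\mathfrak g|_{E_0}:=\{A|_{E_0}\mid A\in\mathfrak g\}$.*

*Proof.* A point $\bar\lambda\in\Lambda$ farthest from a vector $p$ satisfies

$$2\langle\bar\lambda-\lambda,\bar\lambda-p\rangle\ge\|\lambda-\bar\lambda\|^2\quad\text{for all }\lambda\in\Lambda .$$

The left-hand side has the form $\lambda(v)$ on $\Lambda$, so $\bar\lambda$ is a peak. If $x\notin\Theta$ and $p=tx$ with $t$ large, then $\bar\lambda(x)<0$. Hence $\Theta$ is the set where all peaks are nonnegative. As $\Theta$ is pointed, the peaks span $\mathbb R^l$.

Fix a peak $\lambda_1$ that does not vanish on $E_0$. For each completion of $\lambda_1$ to a basis of peaks, define $w$ by $\lambda_1(w)=1$ and $\lambda_i(w)=0$ for $i>1$, and put $Bx:=\lambda_1(x)w$. Suppose that $B|_{E_0}\in\mathfrak g|_{E_0}$ for every completion.

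Then $\exp(tB)$ preserves $\Theta_0$. Letting $t\to\pm\infty$ shows that the projections $B$ and $I-B$ map $\Theta_0$ into itself. Thus $w$ is the least element of $\{c\in\Theta_0\mid\lambda_1(c)=1\}$ in the order defined by $\Theta_0$, so it does not depend on the completion.

Every peak other than $\lambda_1$ occurs in some completion and therefore vanishes at $w$. It follows that $\exp(tB)$ preserves $\Theta$, i.e., $B\in\mathfrak g$. But then $x\mapsto\lambda_1(x)Bx=\lambda_1(x)^2w$ belongs to $\mathcal Q(\Theta)$ and is nonzero at $w\in E_0$, a contradiction. $\square$

Let $v_i$ correspond to $\lambda_i$ as in (5.1). For $y=(x,z)\in\mathbb R^l\times\mathbb R^l$ put

$$p(z):=\sum_iz_i^2v_i,\qquad f(z):=\prod_i\sin\frac{\pi z_i}2,\qquad\theta(x):=\vartheta\Big(\mu(x)-1-\sum_i\mu(v_i)\Big).$$

For parameters $\kappa>0$ and $\delta\ge0$ define

$$k_\delta(x,z):=x-p(z)-\big(\theta(x)+\delta\|z\|^2+\kappa\delta^2\|x\|^2\big)e,\qquad g_\delta:=\big(I+\delta f(z)B\big)k_\delta,\tag{5.2}$$

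and let $\Gamma_\delta:=g_\delta^{-1}(\Theta)$.

**LEMMA 5.2 (strong convexity and nondegeneracy).** *There is $\kappa>0$ such that $g_\delta$ satisfies (H1) and (H2) for all small $\delta>0$.*

*Proof.* Clearly $0\in\Gamma_\delta$. For small $\delta$ there is $c_0>0$, independent of $\delta$ and $\kappa$, with $\mu(k_\delta)\ge c_0\|k_\delta\|$ on $\Gamma_\delta$. In the identity

$$\mu(x)-\theta(x)=\mu(k_\delta)+\mu(p(z))+\big(\delta\|z\|^2+\kappa\delta^2\|x\|^2\big),$$

the left-hand side is bounded above, and the three terms on the right are nonnegative on $\Gamma_\delta$. Hence $k_\delta$, $z$, and the last term are bounded there. So is $\theta(x)$, because $\theta(x)\le\mu(x)$ and $\vartheta$ is superlinear. By (5.2), $x$ is bounded too. Thus $\Gamma_\delta$ lies in the interior of a ball $D$ independent of $\kappa$ and of small $\delta$.

Given $\lambda\in\Lambda$, choose $i$ minimizing $s:=\lambda(v_i)$. The form

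$$\nu:=\lambda(B-\alpha_iI)=(\lambda-\lambda_i)(B-\alpha_iI)$$

has norm at most a constant times $\sqrt s$, by (5.1). The function

$$\psi_\lambda:=\frac{\lambda(g_\delta)}{1+\delta\alpha_if}=\lambda(k_\delta)+\frac{\delta f}{1+\delta\alpha_if}\,\nu(k_\delta)$$

has the sign of $\lambda(g_\delta)$. For $h=(\xi,\zeta)$ put

$$\omega:=\nabla^2\theta(x)(\xi,\xi)+2\delta\|\zeta\|^2+2\kappa\delta^2\|\xi\|^2,$$

so that $\nabla^2k_\delta(h,h)=-2p(\zeta)-\omega e$. As long as $\kappa\delta\le1$, we have on $D$

$$\nabla^2\psi_\lambda(h,h)\le-2s\|\zeta\|^2-\omega+C_0\delta\sqrt s\,\big(\|\zeta\|^2+\|\zeta\|\|\xi\|+\omega\big),$$

with $C_0>0$ independent of $\lambda$, $\kappa$, and $\delta$. Choose $\kappa:=C_0^2$. Then $\omega\ge2\kappa\delta^2\|h\|^2$, and

$$C_0\delta\sqrt s\,\|\zeta\|\big(\|\zeta\|+\|\xi\|\big)\le2s\|\zeta\|^2+\tfrac14\kappa\delta^2\|h\|^2\le2s\|\zeta\|^2+\tfrac18\omega .$$

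For small $\delta$ we obtain $\nabla^2\psi_\lambda(h,h)\le-\omega/2\le-\kappa\delta^2\|h\|^2$. Consequently,

$$\psi_\lambda\big(\tfrac12(y+y')\big)\ge\tfrac18\kappa\delta^2\|y-y'\|^2\quad\text{for }y,y'\in\Gamma_\delta,\ \lambda\in\Lambda .$$

The functions $\psi_\lambda$ have a common Lipschitz constant on $D$, so (H1) follows.

Suppose that (H2) fails at points $y_j\in\Gamma_{\delta_j}$ with $\delta_j\downarrow0$. Since $w\in\operatorname{lin}T_\Theta(w)$ for every $w\in\Theta$, there are unit forms annihilating both $g_{\delta_j}(y_j)$ and the range of $\nabla g_{\delta_j}(y_j)$. In the limit we find $\nu\ne0$ and $y$ with $\nu(k_0(y))=0$ and $\nu\nabla k_0(y)=0$.

The derivative in $x$ shows that $\nu$ is a multiple of $\mu$. So the concave function $\mu(k_0)$ has maximum value zero. This contradicts $\mu(k_0(e,0))=1$. $\square$

**THEOREM 5.3 (nonexistence of cone-convex descriptions).** *Let $\Theta\subset\mathbb R^l$ be a nonsymmetric proper cone, and let $\kappa$ be as in Lemma 5.2. For all small $\delta>0$, the set $\Gamma_\delta\subset\mathbb R^{2l}$ has no $\Theta$-convex description satisfying Slater's condition.*

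*Proof.* Write $g:=g_\delta$, and let $\tilde g$ be such a description. All constants below, including those in the $O$-terms, are independent of $\delta$, $\tilde g$, and $z\in[0,1]^l$.

The function $\theta$ vanishes near $p([0,1]^l)$. For small $\delta$, the implicit function theorem gives a smooth family of zeros $y(z)=(x_\delta(z),z)$ of $k_\delta$ on a neighborhood of the cube, with $x_\delta\to p$ in $\mathcal C^1$. At $y(z)$ we have $\nabla_xg=I+O(\delta)$. Put

$$h_i:=\partial_iy(z),\qquad J\xi:=\big((\nabla_xg)^{-1}\xi,\,0\big).$$

Then $\nabla g\,h_i=0$ and $\nabla g\,J=I$. Since $k_\delta=0$ and $\nabla k_\delta\,h_i=0$ at $y(z)$, differentiation of (5.2) gives

$$\begin{gathered}\nabla^2g(h_i,h_i)=-2v_i+O(\delta),\qquad\nabla^2g(J\xi,J\xi)=O(\delta^2)\|\xi\|^2,\\\nabla^2g(h_i,J\xi)=\delta\,\partial_if(z)B\xi+O(\delta^2)\|\xi\|.\end{gathered}\tag{5.3}$$

First we compare the first derivatives of the two descriptions. By (2.1),

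$$\nabla\tilde g^*N_\Theta(\tilde g)=\nabla g^*N_\Theta(0)\quad\text{at }y(z),$$

and the cone on the right has dimension $l$. Hence $N_\Theta(\tilde g(y(z)))$ has dimension $l$, which forces $\tilde g(y(z))=0$. Both adjoints are injective and have the same range. Therefore

$$\nabla\tilde g(y(z))=\gamma(z)\nabla g(y(z))\quad\text{with }\gamma(z)\in\operatorname{Aut}\Theta.\tag{5.4}$$

The function $\gamma=\nabla\tilde g\,J$ is of class $\mathcal C^1$, and $A_i:=\gamma^{-1}\partial_i\gamma\in\mathfrak g$. Replacing $\tilde g$ by $\gamma(0)^{-1}\tilde g$, we may assume that $\gamma(0)=I$.

Next we compare the second derivatives. Put $Q:=-\gamma(z)^{-1}\nabla^2\tilde g(y(z))$, so that $Q(h,h)\in\Theta$ for all $h$. Differentiating (5.4) gives $-Q(h_i,h)=A_i\nabla g\,h+\nabla^2g(h_i,h)$. By (5.3),

$$Q(h_i,h_i)=2v_i+O(\delta),\qquad-Q(h_i,J\xi)=(A_i+\delta\,\partial_if\,B)\xi+O(\delta^2)\|\xi\|.\tag{5.5}$$

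For fixed $z$, the composition $\gamma(z)^{-1}\tilde g(\cdot,z)\circ g(\cdot,z)^{-1}$ is a local diffeomorphism at the origin. Both it and its inverse map nearby points of $\Theta$ into $\Theta$. Their expansions are $\xi\mp\frac12T(\xi)+o(\|\xi\|^2)$, where

$$T(\xi):=Q(J\xi,J\xi)+\nabla^2g(J\xi,J\xi).$$

For a complementary pair $(\xi,\lambda)$, evaluate both expansions at $t\xi$, apply $\lambda$, and let $t\downarrow0$. This shows that $T$ is tangent. By (5.3), $T(\xi)+C\delta^2\|\xi\|^2e\in\Theta$ for all $\xi$. Theorem 4.4 now yields

$$\|Q(Jc,Jc)\|\le C\delta^2\|c\|^2\quad\text{for }c\in E_0 .$$

Combining this with (5.5) and the Cauchy–Schwarz inequality for the forms $\lambda Q$, we obtain

$$\big|\lambda\big((A_i+\delta\,\partial_if\,B)c\big)\big|\le C\delta\sqrt{\lambda(v_i)+\delta}\;\|c\|\quad\text{for }\lambda\in\Lambda,\ c\in E_0.\tag{5.6}$$

Finally, we integrate (5.6) over the edges of the cube. Since $\Lambda$ spans $\mathbb R^l$, we have $A_i|_{E_0}=O(\delta)$. By the invariance of $E_0$, the restriction $\gamma_0:=\gamma|_{E_0}$ satisfies $\partial_i\gamma_0=\gamma_0A_i|_{E_0}$. Gronwall's inequality gives $\gamma_0=I+O(\delta)$, and hence

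$$\partial_i\gamma_0=A_i|_{E_0}+O(\delta^2).\tag{5.7}$$

For a $\mathcal C^1$ function $\phi$ on the cube put

$$\Delta\phi:=\sum_{z\in\{0,1\}^l}(-1)^{l-z_1-\dots-z_l}\phi(z).$$

Then $\Delta f=1$. For each $i$, $\Delta\phi$ is a signed sum of integrals of $\partial_i\phi$ along the edges parallel to the $i$th axis. So (5.7) shows that $\Delta\gamma_0$ is within $O(\delta^2)$ of the subspace $\mathfrak g|_{E_0}$. On the other hand, (5.7) and (5.6) with $\lambda=\lambda_i$ give

$$\lambda_i\big(\Delta\gamma_0+\delta B|_{E_0}\big)=O(\delta^{3/2}),\qquad i=1,\dots,l .$$

As the $\lambda_i$ form a basis, $\operatorname{dist}(B|_{E_0},\mathfrak g|_{E_0})\le C\sqrt\delta$. For small $\delta$ this contradicts Lemma 5.1. $\square$

## 6. Characterization and Applications.

We first combine the two halves of the argument, and then apply the positive half to duality and to semidefinite representations.

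### 6.1. Characterization of symmetric cones.

**THEOREM 6.1 (symmetric cones via cone-convex descriptions).** *For a proper cone $\Theta\subset\mathbb R^l$ the following are equivalent.*

(i) *$\Theta$ is symmetric.*

(ii) *For every $m$ and every $\mathcal C^2$ mapping $g\colon\mathbb R^m\to\mathbb R^l$ satisfying (H1) and (H2), the set $g^{-1}(\Theta)$ has a $\Theta$-convex description satisfying (H2) and (3.2).*

(iii) *For every $\mathcal C^\infty$ mapping $g\colon\mathbb R^{2l}\to\mathbb R^l$ satisfying (H1) and (H2), the set $g^{-1}(\Theta)$ has a $\Theta$-convex description satisfying Slater's condition.*

*Proof.* Theorem 3.3 gives (i)$\Rightarrow$(ii). Nondegeneracy implies Slater's condition, so (ii)$\Rightarrow$(iii). Lemma 5.2 and Theorem 5.3 give (iii)$\Rightarrow$(i). $\square$

The qualification in (iii) is essential. Every compact convex set is the zero set of a smooth nonnegative convex function $\theta$, and $-\theta e$ is then a $\Theta$-convex description over any proper cone. Strong convexity is essential too.

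**EXAMPLE 6.2 (convexity alone does not suffice).** Let $\Theta=\mathbb R^2_+$ and

$$g(y):=\big(y_1-y_1^2-(y_2+y_3^2)^2,\ y_2\big).$$

The set $\Gamma$ is compact, and it is convex because $(y_2+y_3^2)^2$ is convex on $\{y_2\ge0\}$. The active gradients are linearly independent on $\Gamma$, so (H2) holds.

Suppose that $\tilde g$ is a $\Theta$-convex description satisfying Slater's condition. By (2.1), $\tilde g(0)=0$, and after reordering $\nabla\tilde g_i(0)$ is a positive multiple of the $i$th coordinate vector. Near the origin, the inequalities $\tilde g_1\ge0$ and $g_1\ge0$ then read $y_1\ge\tilde\phi(y_2,y_3)$ and $y_1\ge\phi(y_2,y_3)$. Here $\tilde\phi$ is convex and $\mathcal C^2$, and $\phi=s^2+O(s^4)$ with $s:=y_2+y_3^2$.

At boundary points near the origin with $y_2>0$, the normal to $\Gamma$ is close to the first axis. By (2.1), $\tilde g_1$ is the active component there. So $\tilde\phi=\phi$ for $y_2\ge0$, and therefore $\tilde\phi-\phi=o(y_2^2)$ at the origin. This gives

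$$\tilde\phi(-t^2,\pm t)=o(t^4),\qquad\tilde\phi(-t^2,0)=t^4+o(t^4),$$

contradicting the convexity of $\tilde\phi$.

### 6.2. Lagrangian duality.

The Lagrangian of (1.1) need not be convex even when $\varphi$ and $\Gamma$ are. Theorem 3.3 repairs this for all convex costs at once and keeps the multipliers.

**COROLLARY 6.3 (global duality with the original multipliers).** *Let $\Theta$, $g$, and $\tilde g$ be as in Theorem 3.3. Let $\varphi$ be convex and differentiable, let $\bar y$ solve (1.1), and let $\bar\nu\in N_\Theta(g(\bar y))$ be its unique Lagrange multiplier. Then*

$$\min_{y\in\mathbb R^m}\big\{\varphi(y)+\langle\bar\nu,\tilde g(y)\rangle\big\}=\varphi(\bar y).$$

*Proof.* The function in braces is convex. By (3.2), at $\bar y$ its gradient is zero and its value is $\varphi(\bar y)$. $\square$

### 6.3. Polynomial matrix inequalities.

We use the following case of [16, Corollary 3.3]. Let $\mathcal D$ be a finite intersection of closed balls. Let $G$ be a symmetric matrix polynomial with $-\nabla^2G(y)(h,h)\succ0$ for $y\in\mathcal D$ and $h\ne0$. Suppose that $\{y\in\mathcal D\mid G(y)\succeq0\}$ lies in $\operatorname{int}\mathcal D$ and contains a point where $G\succ0$. Then this set is a projection of a spectrahedron.

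Lemma 3.2 lets us replace the concavity hypothesis by a geometric one.

**COROLLARY 6.4 (semidefinite representation without matrix concavity).** *Let $\Theta$ be a positive semidefinite cone, and let $g$ be a symmetric matrix polynomial satisfying (H1) and (H2). Then $\Gamma=\{y\mid g(y)\succeq0\}$ is a projection of a spectrahedron.*

*Proof.* Take $\varepsilon$ and $U$ from the proof of Theorem 3.3. On $U$ we have $g_\varepsilon=ZgZ$, where $Z:=\big(\psi(g+\psi I)^{-1}\big)^{1/2}$ is smooth and positive definite. Choose a finite intersection $\mathcal D$ of closed balls with $\Gamma\subset\operatorname{int}\mathcal D$ and $\mathcal D\subset U$.

Let $Z_1$ be a symmetric matrix polynomial sufficiently close to $Z$ in $\mathcal C^2(\mathcal D)$. Then $Z_1$ is invertible on $\mathcal D$, and $G:=Z_1gZ_1$ satisfies the strict concavity condition. Moreover, $\{y\in\mathcal D\mid G(y)\succeq0\}=\Gamma$, and (H2) provides a point where $G\succ0$. The quoted result applies. $\square$

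Here $\Gamma$ may have boundary points where $g$ has corank two or more. The gradient of $\det g$ vanishes at such points, so the nonsingularity hypothesis of the curvature criteria in [8] fails for $\det g$.

## 7. Concluding Remarks.

For compact strongly convex sets with nondegenerate descriptions, assumption (1.2) entails no loss of generality precisely when the cone is symmetric. Two questions remain open.

The first concerns the local version of the problem. The obstruction in Theorem 5.3 is obtained by integrating along a fixed piece of $g^{-1}(0)$. It does not exclude $\Theta$-convex descriptions on small neighborhoods of individual points, and we do not classify the cones for which these always exist.

The second concerns sets with flat directions. Example 6.2 shows that convexity is not sufficient, while spectrahedra show that strong convexity is not necessary. We do not know an exact criterion for an individual convex set, even over the Lorentz cone.
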